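# Exact Worst-Case Volume Ratios of Plug-In and Kernel Novelty Detectors in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum volume set can be estimated by thresholding a kernel density estimator, or by enclosing the data in a half space or an ellipsoid in the feature space of a Gaussian kernel. We ask how much volume each method can lose in high dimensions. The density is arbitrary, each method is tuned optimally, and size is measured by the $d$th root of volume. The benchmark is the smallest union of $k$ balls with slightly higher coverage. Suppose that the sample size $n$ and the dimension $d$ satisfy $d/\log n\to\infty$, that $k\to\infty$, and that $\log k/\log n\to\theta<1$. We show that the worst-case ratio is exactly $\sqrt2$ for plug-in estimators with radial nonincreasing kernels, $\min\{(1-\theta)^{-1/2},\sqrt2\}$ for the one-class support vector machine, and $1$ for the regularized kernel ellipsoid. The ellipsoid also attains its ratio with data-driven tuning. The main tool is a volume bound for the points whose feature vectors have a large projection on a given subspace.

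*Subject classifications:* minimum volume sets; novelty detection; plug-in estimator; kernel methods; worst-case analysis.

## 1. Introduction

A novelty detector learns an acceptance region from normal events and raises an alarm at any event outside it. The probability content of the region determines the type-I error. Its volume bounds the type-II error whenever abnormal events have a bounded density. One therefore seeks a minimum volume (MV) set of prescribed content $\alpha$.

Two approaches are common. The first takes a level set of a kernel density estimator (Hyndman 1996, Cadre 2006). The second encloses the data in a simple subset of a reproducing kernel Hilbert space (RKHS). The one-class support vector machine (OC-SVM) uses a half space (Schölkopf et al. 2001), the support vector domain description (SVDD) uses a ball (Tax and Duin 1999), and the kernel minimum volume covering ellipsoid (KMVCE) uses an ellipsoid (Dolia et al. 2006, 2007).

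Park et al. (2010) proved the consistency of Hyndman's plug-in estimator and compared it with these methods. Their experiments favor the plug-in estimator, and the KMVCE has the largest type-II error on five of their six data sets. They attribute the looseness of the RKHS methods to the lack of a direct link between size in feature space and volume in the original space. They also note that finite unions of simple sets, the $k$-constructible sets of Polonik (1995), are more flexible but lack an implementation. All their experiments take place in at most five dimensions, with the real data first reduced by principal components.

These observations suggest a question. *If the dimension is left unreduced, how far can each method fall behind the best $k$-constructible set?* We answer it for unions of balls. In the worst case the ordering is reversed: the ellipsoid is asymptotically optimal, the plug-in estimator loses a factor $\sqrt2$ in radius, and the OC-SVM improves on the plug-in estimator exactly when $\theta<1/2$.

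Earlier analyses of these methods mostly fix the dimension. Vert and Vert (2006) established consistency results for the OC-SVM, and De Vito et al. (2014) studied the ellipsoid score as an estimator of the support. Hoffmann (2007) proposed the related kernel principal component score. Thomas et al. (2015) found in simulations that a calibrated OC-SVM suffers less from dimension than the plug-in estimator does.

Our criterion is that of Gao et al. (2025a), whose work is the closest to ours. For fixed $k$, they designed a polynomial-time algorithm with ratio $1+O(d^{-1/2+o(1)})$, improving on the core-set method of Bădoiu et al. (2002). Gao et al. (2025b) treat an ellipsoidal benchmark. For fixed $k$, our rate of convergence to 1 is slower than that of Gao et al. (2025a). Our results instead determine the exact ratios of the standard detectors, and they cover every growing $k=e^{o(d)}$.

Our geometric tool is related to the Faber–Krahn inequality in Fock space (Nicola and Tilli 2022) and to its versions for orthonormal systems (Nicola et al. 2025, Abreu 2026). Those results concern mass concentration in the complex domain. We need a bound on level sets in $\mathbb R^d$, for large $d$, that depends only weakly on the size of the system.

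In §2, we define the methods, state the volume bound, and give a computable ellipsoid estimator. In §3, we determine the three ratios and describe the distributions that force them. We conclude in §4. The proofs are in the appendix.

## 2. Set Estimation in High Dimensions

Let $X_1,\dots,X_n$ be independent normal events with distribution $P$ on $\mathbb R^d$.

**Assumption 1.** *$P$ has a Lebesgue density.*

No smoothness or tail condition is imposed. Let $\lambda$ denote Lebesgue measure and $\omega_d$ the volume of the unit ball. The *volume radius* of a set $A$ is
$$\operatorname{vr}(A)=\{\lambda(A)/\omega_d\}^{1/d}.$$
A *$k$-union* is a union $U$ of at most $k$ closed balls of arbitrary radii. Each of these balls has radius at most $\operatorname{vr}(U)$.

### 2.1. Three Families of Acceptance Regions

Write the Gaussian kernel as
$$\kappa(x,y)=\exp\{-\|x-y\|^2/(2h^2)\}=\langle\phi_x,\phi_y\rangle,$$
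where $\phi_x$ is a unit vector in the RKHS $\mathcal H$. Put $\phi_i=\phi_{X_i}$.

The *plug-in family* consists of the sets $\{x:\sum_i g(\|x-X_i\|)\ge z\}$, where $g\ge0$ is any nonincreasing function and $z$ is any threshold. It contains both the theoretical and the computable estimators of Park et al. (2010), for every radial nonincreasing kernel and every bandwidth.

The *OC-SVM family* consists of the sets $\{x:w(x)\ge z\}$, where $w(x)=\sum_i a_i\kappa(x,X_i)$ and the weights solve
$$\min\Big\{\big\|\textstyle\sum_i a_i\phi_i\big\|^2:\ \sum_i a_i=1,\ 0\le a_i\le 1/(\nu n)\Big\}.\tag{1}$$
The parameters $h>0$, $\nu\in(0,1]$, and $z$ are free. With the Gaussian kernel, the SVDD gives the same family.

The *ellipsoid family* consists of the sets $\{x:q(x)\ge z\}$, where
$$q(x)=1-\delta\langle\phi_x,(S+\delta I)^{-1}\phi_x\rangle,\qquad S=\textstyle\sum_i p_i\,\phi_i\otimes\phi_i.\tag{2}$$
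The parameters $h>0$, $\delta>0$, and $z$ are free. Choosing the probability vector $p$ to maximize $\log\det(I+S/\delta)$ gives the regularized, origin-centered KMVCE. Choosing $p_i=1/n$ gives an uncentered $T^2$ region in feature space. Our results hold for either choice.

### 2.2. From Feature Space to Volume

For a subspace $E\subset\mathcal H$ with orthogonal projection $\Pi$, define
$$A(E,L)=\{x:\|\Pi\phi_x\|^2\ge e^{-L}\},\qquad L>0.$$
If $E$ is spanned by a single $\phi_c$, this set is a ball of radius $h\sqrt L$. The following theorem shows that a much larger subspace increases the radius very little.

**Theorem 1.** *Let $N\ge1$, $M\ge1+L+\log N$, $\Lambda=d/M$, and $\ell=\log\Lambda$.*

*(a) There are universal constants $C$ and $\Lambda_0$ such that, if $\Lambda\ge\Lambda_0$ and $\dim E\le N$, then*
$$\operatorname{vr}(A(E,L))^2\le h^2\Big\{L+\frac{\log N\,\log\ell+CM}{\ell}\Big\}.$$

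*(b) Fix $c\in(0,1)$. Suppose that $\min\{L,\log N\}\ge cM$, $M\ge\ell^2$, and $\Lambda$ is large enough in terms of $c$. Then some $E$ with $\dim E\le N$ satisfies*
$$\operatorname{vr}(A(E,L))^2\ge h^2\Big\{L+\frac{\log N\,\log\ell-C_cM}{\ell}\Big\},$$
*where $C_c$ depends only on $c$.*

The first part links feature-space geometry to Lebesgue volume. The second part shows that the first two terms are exact in the stated range.

The theorem also explains the difference between half spaces and ellipsoids. A half space must serve $k$ balls with one direction, which can add $\log k$ to $L$. A subspace can give each ball its own direction, and it pays only a vanishing fraction of $\log N$.

### 2.3. A Computable Ellipsoid Estimator

We use two further independent samples, $(X_i')$ and $(X_i'')$, each of size $n$. Fix a coverage slack $\gamma\in(0,1-\alpha]$ and a number $L\ge1$. Let $D(x)=\min_i\|x-X_i\|$.

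1. Take the $\lceil(\alpha+\gamma/2)n\rceil$th smallest of the $D(X_i')$, and round it up to an integer power of 2. Call the result $\rho$.
2. Form the score (2) with $h^2=\rho^2/L$ and $\delta=n^{-3}$.
3. Let $z$ be the $\lfloor(n+1)(1-\alpha)\rfloor$th smallest of the $q(X_i'')$, with $z=0$ if this index is zero. Return $\hat A=\{x:q(x)\ge z\}$.

The last step is Hyndman's quantile rule on held-out data, as in conformal prediction (see Lei et al. 2013). With uniform weights, $q(x)=\mathbf k_x^T(\mathbf G+n\delta I)^{-1}\mathbf k_x$, where $\mathbf G$ is the Gram matrix and $\mathbf k_x=(\kappa(x,X_i))_i$. The procedure then takes $O(n^2d+n^3)$ arithmetic operations and exponentiations.

**Theorem 2.** *Suppose that Assumption 1 holds, $n\ge2$, and $\Lambda=d/(2\log n)\ge\Lambda_0$. Then $\mathbb E\,P(\hat A)\ge\alpha$, and $\Pr\{P(\hat A)<\alpha-t\}\le2e^{-2nt^2}$ for all $t>0$. Moreover, let $0<\eta\le1/4$, and let $U$ be a $k$-union with $P(U)\ge\alpha+\gamma$. With probability at least $1-4ke^L/(\eta\gamma n)-3e^{-n\gamma^2/32}$,*
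$$\frac{\operatorname{vr}(\hat A)^2}{\operatorname{vr}(U)^2}\le1+\frac CL\Big(\eta+\frac{\log\log\Lambda}{\log\Lambda}\,\log n\Big),$$
*where $C$ is a universal constant.*

**Remark 1.** Fix $\alpha$ and $\gamma$, and suppose that $k\to\infty$ with $\log k=o(d)$. Take $\eta=1/4$, $n=\lceil k^{1+\epsilon}\rceil$, and $L=\frac12\log(n/k)$, with $\epsilon\to0$ slowly enough. The bound then tends to 1, with probability tending to one. Thus $k^{1+o(1)}$ observations suffice, and the required number has no factor of $d$.

## 3. Comparison of Methods

We compare the methods under the same bound on the realized type-I error, as in an operating characteristic analysis. Fix $0<\alpha<\alpha'<1$. For a family $\mathcal F$ built from $X_1,\dots,X_n$, define
$$v_{\mathcal F}=\inf\{\operatorname{vr}(A):A\in\mathcal F,\ P(A)\ge\alpha\}.$$
This definition grants each method its best tuning, chosen with knowledge of $P$. Let $n\to\infty$, with $d$ and $k$ depending on $n$.

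**Assumption 2.** *$d/\log n\to\infty$.*

**Assumption 3.** *$k\to\infty$ and $\log k/\log n\to\theta\in[0,1)$.*

We say that $\mathcal F$ has *worst-case ratio* $\Gamma$ if the following two statements hold for every $\epsilon>0$.

- (i) With probability tending to one, $v_{\mathcal F}\le(\Gamma+\epsilon)\operatorname{vr}(U)$. The convergence is uniform over all $P$ satisfying Assumption 1 and all $k$-unions $U$ with $P(U)\ge\alpha'$.
- (ii) For some sequence of such pairs $(P,U)$, we have $v_{\mathcal F}\ge(\Gamma-\epsilon)\operatorname{vr}(U)$ with probability tending to one.

**Theorem 3.** *Under Assumptions 1–3, the worst-case ratios are those in Table 1.*

**Table 1.** Worst-case ratios against unions of $k=n^{\theta+o(1)}$ balls.

| Method | $0\le\theta\le1/2$ | $1/2\le\theta<1$ |
|---|---|---|
| Plug-in | $\sqrt2$ | $\sqrt2$ |
| OC-SVM and SVDD | $(1-\theta)^{-1/2}$ | $\sqrt2$ |
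| Kernel ellipsoid | $1$ | $1$ |

A ratio of $\sqrt2$ means a volume factor of $2^{d/2+o(d)}$, and a ratio of 1 means a factor of $e^{o(d)}$. Because the lower bounds hold for the best member of each family, no rule for selecting tuning parameters can avoid them.

We next describe the distributions behind the lower bounds. In both, $\xi$ is uniform on the unit ball. The vectors denoted by $u$ are fixed and nearly orthonormal, with tolerance $\epsilon_n=4\sqrt{(\log n)/d}$; see §A.4.

### 3.1. Plug-In Estimator: One Tight Cluster

Let $K=\lceil10/\alpha\rceil$, and let
$$X=\begin{cases}\sqrt2\,u_0+\epsilon_n\xi&\text{with probability }\alpha/3,\\ 2u_l+\xi&\text{with probability }(1-\alpha/3)/K,\quad l=1,\dots,K.\end{cases}\tag{3}$$
A new point in a unit ball lies at distance about $\sqrt2$ from the training points in that ball. Any threshold low enough to accept it also accepts most of a ball of radius nearly $\sqrt2$, centered either at the tight cluster or at the origin.

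### 3.2. One-Class SVM: Clusters of Clusters

Fix $0<\theta_0<\min\{\theta,1/2\}$ and an integer $J\ge4$. Put $K=\lfloor n^{\theta_0}\rfloor$, $T=1/(1-\theta_0)$, $b^2=T-1$, and $s_j^2=j/J$. Let
$$X=2u_j+s_j(b\,u_{jl}+\xi).\tag{4}$$
The *group* index $j$ equals $J$ with probability $1-\alpha/2$ and is otherwise uniform on $\{1,\dots,J-1\}$. The *cell* index $l$ is uniform on $\{1,\dots,K\}$.

A large bandwidth merges the cells of group $J$. A small bandwidth separates them, but it lowers the threshold and merges the cells of a smaller group instead.

**Remark 2.** Other nonnegative weights cannot close the gap to the ellipsoid. The family of all level sets of $\sum_i a_i\kappa(x,X_i)$, with arbitrary $h$ and arbitrary $a_i\ge0$, satisfies (ii) with $\Gamma=(1-\theta/2)^{-1/2}$. This is proved at the end of §A.4.

## 4. Conclusion

The comparison yields three findings. First, no radial nonincreasing kernel brings the worst-case ratio of the plug-in estimator below $\sqrt2$. Second, the OC-SVM removes this loss when the number of balls is $n^{o(1)}$, but the loss returns in full when the number reaches $\sqrt n$. Third, a kernel ellipsoid competes with unions of $n^\theta$ balls for every $\theta<1$, and one matrix inversion computes its score. These are worst-case statements on the scale of the volume radius. They are compatible with the good performance of the plug-in estimator in low dimensions.

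## Appendix. Proofs

### A.1. Proof of Theorem 1

By scaling, take $h=1$. We use the standard representation
$$\phi_y=e^{-\|y\|^2/2}\sum_{m\ge0}\psi_m(y),\qquad\psi_m(y)=y^{\otimes m}/\sqrt{m!},$$
in which $\mathcal H$ is the orthogonal sum of the spaces of symmetric tensors. Write $A=A(E,L)$. For part (a), we may assume that $\lambda(A)>0$.

*Step 1: Covering.* Suppose that $x_1,\dots,x_m\in A$ have pairwise distances greater than $\sqrt{2M}$. Their Gram matrix has norm at most $1+me^{-M}$, so
$$me^{-L}\le\sum_i\|\Pi\phi_{x_i}\|^2\le N(1+me^{-M})\le N+me^{-L-1}.$$
Hence $m\le2Ne^L\le e^M$. A maximal such set gives a cover of $A$ by at most $e^M$ balls of radius $\sqrt{2M}$. For one of these balls $B$, the set $A'=A\cap B$ satisfies $\lambda(A')\ge e^{-M}\lambda(A)$.

*Step 2: A sub-Gaussian measure on $A'$.* Put $\tau=\Lambda/\ell$, and let $c$ maximize
$$Z(c)=\int_{A'}e^{-\tau\|x-c\|^2/2}\,dx.$$
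Let $\mu$ be the probability measure on $A'$ with density proportional to this integrand. Stationarity shows that $c$ is the mean of $\mu$, so $c\in B$. Translations act unitarily on $\mathcal H$, so we may take $c=0$.

Let $Y\sim\mu$. Then $\|Y\|^2\le8M$, and the density of $\mu$ is at most $e^{4\tau M}/\lambda(A')$. By maximality, for every $v\in\mathbb R^d$,
$$\mathbb E e^{\langle v,Y\rangle}=e^{\|v\|^2/(2\tau)}\,\frac{Z(v/\tau)}{Z(0)}\le e^{\|v\|^2/(2\tau)}.$$
If $Y'$ is an independent copy, $W=\langle Y,Y'\rangle$ is therefore sub-Gaussian with variance proxy $\sigma^2=8M/\tau$. Integrating its tail bound gives $\mathbb EW^{2m}\le2(2\sigma^2)^m m!$.

*Step 3: High degrees.* Define
$$\ell'=\ell-7\log\ell,\qquad m_0=\frac{\log N+M/\log\ell}{\ell'},\qquad\zeta(y)=\sum_{m>m_0}\psi_m(y).$$
Let $\Sigma=\mathbb E\,\zeta(Y)\otimes\zeta(Y)$. Then $\|\Sigma\|_{HS}^2=\mathbb E(\sum_{m>m_0}W^m/m!)^2$. The Cauchy–Schwarz and Minkowski inequalities, together with $m!\ge(m/e)^m$, give
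$$\mathbb E\|\Pi\zeta(Y)\|^2=\operatorname{tr}(\Pi\Sigma)\le\sqrt N\,\|\Sigma\|_{HS}\le\sqrt{2N}\sum_{m>m_0}(2e\sigma^2/m)^{m/2}.$$
Take $\Lambda_0$ large. Since $m>m_0\ge M/(\ell\log\ell)$,
$$2e\sigma^2/m\le16e\,\ell^2(\log\ell)/\Lambda\le\ell^3/\Lambda=e^{-\ell'}\ell^{-4}.$$
Also $m\ell'\ge\log N$, so the $m$th summand is at most $N^{-1/2}\ell^{-2m}$. It follows that $\mathbb E\|\Pi\zeta(Y)\|^2\le3\ell^{-2}$. By Markov's inequality, $\|\Pi\zeta(Y)\|\le3/\ell$ with probability at least $2/3$.

*Step 4: Low degrees.* For $\|y\|^2\le8M$,
$$\Big\|\sum_{m\le m_0}\psi_m(y)\Big\|^2=\sum_{m\le m_0}\frac{\|y\|^{2m}}{m!}\le\ell^{m_0}e^{8M/\ell}.$$
Since $Y\in A$, on the event in Step 3 we have
$$e^{-L}\le\|\Pi\phi_Y\|^2\le e^{-\|Y\|^2}\big(\ell^{m_0/2}e^{4M/\ell}+3/\ell\big)^2\le e^{-\|Y\|^2}\ell^{m_0}e^{(8M+6)/\ell}.$$
On that event, therefore, $\|Y\|\le R$, where
$$R^2=L+m_0\log\ell+\frac{8M+6}{\ell}=L+\frac{\log N\log\ell+O(M)}{\ell}.$$
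The bound on the density of $\mu$ now gives $2/3\le\omega_dR^de^{4\tau M+M}/\lambda(A)$. Because $\tau M/d=1/\ell$, we obtain $\operatorname{vr}(A)\le Re^{6/\ell}$. Since $R^2=O(M)$, part (a) follows.

For part (b), let $j=\lfloor\log N/(\ell+2\log\ell)\rfloor$. For large $\Lambda$, we have $cM/(4\ell)\le j\le M/\ell\le L$. Let $E$ consist of the symmetric tensors of degree at most $j$. Then
$$\dim E=\binom{d+j}{j}\le\{e(1+d/j)\}^j\le(\Lambda\ell^2)^j\le N.$$
With $u=\|x\|^2$, we have $\|\Pi\phi_x\|^2=e^{-u}\sum_{m\le j}u^m/m!$, which decreases in $u$. At $u=L+j\log(L/j)$, it is at least $e^{-u}(L/j)^j=e^{-L}$. Hence $\operatorname{vr}(A)^2\ge L+j\log(L/j)$. Finally, use
$$\log(L/j)\ge\log\ell+\log c,\qquad j\ge\frac{\log N}{\ell}-\frac{2M\log\ell}{\ell^2}-1,$$
and $M\ge\ell^2$. ∎

### A.2. Proof of Theorem 2

We first give a counting lemma, whose proof resembles the perceptron mistake bound. Fix $h$, $r$, and $\eta$, and put $a=e^{-r^2/(2h^2)}$. Say that $x$ is *$r$-supported* by a list of points if the sum $v$ of the feature vectors of some $m\ge1$ of them satisfies
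$$\|v\|\ge ma,\qquad\langle\phi_x,v\rangle\ge(1-\eta)a\|v\|.$$

**Lemma 1.** *Suppose that $U$ is covered by $k$ balls of radius $r$. In any finite list, at most $k/(\eta a^2)$ points lie in $U$ and are not $r$-supported by the other points.*

*Proof.* Suppose that $m\ge2$ such points $y_1,\dots,y_m$ lie in one ball, with center $c$. Let $v=\sum_i\phi_{y_i}$ and $v_i=v-\phi_{y_i}$. Taking inner products with $\phi_c$ shows that $\|v\|\ge ma$ and $\|v_i\|\ge(m-1)a$. The kernel is positive, so $\|v_i\|\le\|v\|$. Since $y_i$ is unsupported, $\langle\phi_{y_i},v_i\rangle\le(1-\eta)a\|v\|$. Summing over $i$ gives
$$\|v\|^2\le m+(1-\eta)ma\|v\|\le m+(1-\eta)\|v\|^2.$$
Thus $\eta m^2a^2\le m$, and $m\le1/(\eta a^2)$. This bound is trivial when $m\le1$. ∎

The two coverage statements in the theorem follow from exchangeability and from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. The latter says that an empirical distribution function deviates by more than $t$ with probability at most $2e^{-2nt^2}$ (Massart 1990).

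For the volume bound, put $r=\operatorname{vr}(U)$. We may assume that $4ke^L<\eta\gamma n$. This implies $\eta e^{-L}>1/n$, $n\gamma>8$, and $e^L<n/16$.

*Step 1: The bandwidth.* Among $n+1$ points, each ball of radius $r$ contains at most one point whose distance to all the others exceeds $2r$. By exchangeability,
$$\mathbb E\,P\{x\in U:D(x)>2r\}\le k/n.$$
Except with probability $4k/(\gamma n)$, we therefore have $P(D\le2r)\ge\alpha+3\gamma/4$. Apply the DKW inequality to the second sample with $t=\gamma/4$. Except with further probability $2e^{-n\gamma^2/8}$,
$$\rho<4r,\qquad P(D\le\rho)\ge\alpha+\gamma/4.$$

*Step 2: Supported points.* Put $r_0=\min\{r,\rho\}$ and $L_0=r_0^2/h^2\in[L/16,L]$. We claim that the points $r_0$-supported by the training sample have $P$-mass at least $\alpha+\gamma/4$.

If $\rho<r$, every $x$ with $D(x)\le\rho$ is supported by its nearest neighbor, and the claim follows.

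Otherwise, $\rho$ is one of the two powers of 2 in $[r,4r)$. For each of these fixed values, Lemma 1 and exchangeability bound the expected mass of the unsupported points of $U$ by $ke^L/(\eta n)$. Both masses are at most $3\gamma/4$, except with probability $8ke^L/(3\eta\gamma n)$. This proves the claim outside that event.

*Step 3: The score of a supported point.* Let $Q=S(S+\delta I)^{-1}$, and let $\Pi$ project on the span $E$ of the $\phi_i$. Since $0\preceq Q\preceq\Pi$,
$$\|Q\phi_x\|^2\le\langle\phi_x,Q\phi_x\rangle=q(x)\le\|\Pi\phi_x\|^2.\tag{5}$$

Both choices of $p$ satisfy $\langle\phi_i,(S+\delta I)^{-1}\phi_i\rangle\le n$ for all $i$. For uniform weights, this follows from $S\succeq\phi_i\otimes\phi_i/n$. For the KMVCE, these inner products are the partial derivatives of the objective. At the maximum, each is at most their $p$-weighted average, which equals $\operatorname{tr}Q\le n$. Consequently,
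$$\|(I-Q)\phi_i\|^2\le\langle\phi_i,(I-Q)\phi_i\rangle\le n\delta=n^{-2}.$$

Let $a=e^{-L_0/2}$, and suppose that $x$ is $r_0$-supported through a sum $v$ of $m$ features. Then
$$\|(I-Q)v\|\le m/n\le\|v\|/(na)\le\eta a\|v\|.$$
Writing $\langle\phi_x,v\rangle=\langle Q\phi_x,v\rangle+\langle\phi_x,(I-Q)v\rangle$ and using (5), we obtain
$$q(x)\ge(1-2\eta)^2a^2\ge e^{-L_0-6\eta}=:z_0.$$

*Step 4: The threshold.* Steps 2 and 3 give $P(q<z_0)\le1-\alpha-\gamma/4$. By Hoeffding's inequality, except with probability $e^{-n\gamma^2/32}$, at most $n(1-\alpha-\gamma/8)$ of the $q(X_i'')$ lie below $z_0$. This number is less than $\lfloor(n+1)(1-\alpha)\rfloor$, so $z\ge z_0$. By (5),
$$\hat A\subset A(E,L_0+6\eta).$$
Apply Theorem 1(a) with $N=n$ and $M=2\log n$, and substitute $h^2=r_0^2/L_0$. Since $r_0\le r$ and $L_0\ge L/16$, this gives the stated bound. The exceptional probabilities sum to at most the stated amount. ∎

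### A.3. Proof of Theorem 3: Upper Bounds

Put $r=\operatorname{vr}(U)$. All estimates below are uniform in $P$ and $U$.

*Ellipsoid.* Apply Theorem 2 at level $(\alpha+\alpha')/2$, with $\gamma=(\alpha'-\alpha)/2$, $\eta=1/4$, and $L=\frac12\log(n/k)$. The auxiliary samples only select a member of the family. Hence (i) holds with $\Gamma=1$.

*Plug-in.* We use the calculation behind Jung's theorem. Any $m$ points in a ball of radius $r$ satisfy $\sum_{i,j}\|y_i-y_j\|^2\le2m^2r^2$. If all their pairwise squared distances exceed $2(1+\epsilon)r^2$, then $m\le1+1/\epsilon$. By exchangeability,
$$\mathbb E\,P\{x\in U:D(x)^2>2(1+\epsilon)r^2\}\le k(1+1/\epsilon)/n\to0.$$
Choose $h^2=\epsilon r^2/\log n$, and let
$$A=\Big\{x:\sum_i\kappa(x,X_i)\ge e^{-(1+\epsilon)r^2/h^2}\Big\}.$$
Then $\{D^2\le2(1+\epsilon)r^2\}\subset A\subset\{D^2\le(2+4\epsilon)r^2\}$. Thus $P(A)\ge\alpha$ with probability tending to one, and $\operatorname{vr}(A)\le n^{1/d}\sqrt{2+4\epsilon}\,r$. This proves (i) with $\Gamma=\sqrt2$.

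*OC-SVM.* The preceding set belongs to this family, with $\nu=1$. It remains to prove the bound $(1-\theta)^{-1/2}$. Put
$$\gamma=(\alpha'-\alpha)/3,\qquad\nu=1-\alpha-\gamma,\qquad r^2/h^2=\log(n/k)-\log\log n.$$
With probability tending to one, at most $(\nu-\gamma)n$ observations lie outside $U$. The observations in $U$ then carry total weight at least $\gamma$ in (1).

Assign each of them to one of the $k$ balls, and let $W_l$ be the weight assigned to ball $l$. Regard $w$ as the vector $\sum_i a_i\phi_i$. Using positivity of the kernel and inner products with the features of the centers, we get
$$\|w\|^2\ge e^{-r^2/h^2}\sum_lW_l^2\ge\gamma^2(\log n)/n=:z_1^2.$$

Fewer than $\nu n$ observations satisfy $w(X_i)<\|w\|^2$. Otherwise, uniform weights on them would be feasible and would give a descent direction in (1). Thus $\bar w=w/\|w\|$ is at least $z_1$ on a fraction $1-\nu$ of the sample.

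Let $\chi$ increase linearly from 0 at $z_1/2$ to 1 at $z_1$, and be constant elsewhere. Let $P_n$ be the empirical distribution. Symmetrization, contraction, and the Rademacher bound $n^{-1/2}$ for the unit ball of $\mathcal H$ (Bartlett and Mendelson 2002) give
$$\mathbb E\sup_{\|f\|\le1}\int\chi(f)\,d(P_n-P)\le\frac4{z_1\sqrt n}\to0.$$
Hence $A=\{\bar w\ge z_1/2\}$ has $P(A)\ge\alpha$ with probability tending to one. For large $n$, $A\subset A(\operatorname{span}\bar w,\log n)$. Theorem 1(a), with $N=1$ and $M=2\log n$, gives
$$\operatorname{vr}(A)^2\le(1+o(1))h^2\log n=(1+o(1))\,r^2/(1-\theta).\qquad∎$$

### A.4. Proof of Theorem 3: Lower Bounds

If $P$ is uniform on the unit ball, then $P(A)\ge\alpha$ forces $\operatorname{vr}(A)\ge\alpha^{1/d}\to1$. This proves (ii) for the ellipsoid, and for the OC-SVM when $\theta=0$.

For the other cases, call a list of vectors *nearly orthonormal* if its squared norms lie in $[1-\epsilon_n,1]$ and its pairwise inner products are at most $\epsilon_n$ in absolute value. For $\|v\|\le1$, the spherical cap bound (Ball 1997) gives
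$$\Pr\{|\langle\xi,v\rangle|>\epsilon_n\}\le2e^{-d\epsilon_n^2/2}=2n^{-8}.$$
Also $\Pr\{\|\xi\|^2<1-\epsilon_n\}\le n^{-8}$ for large $n$.

We can therefore choose the vectors $u$ in (3) or (4) to be nearly orthonormal. With probability tending to one, the list remains so when the noise vectors $\xi_1,\dots,\xi_n$ of the sample are appended. Work on this event, and let $\mathcal G$ be the set of vectors that can be appended once more. Then $\lambda(\mathcal G)=(1-o(1))\omega_d$.

Each squared distance below is within $e_n=O(\epsilon_n)$ of its *nominal* value. This is the value computed as if the list were orthonormal and the term $\epsilon_n\xi$ in (3) were zero.

Both distributions are supported on a $k$-union $U$ with $\operatorname{vr}(U)\le k^{1/d}=1+o(1)$. It therefore suffices to show, for suitable fixed $t$, that every set $A$ in the family with $P(A)\ge\alpha$ contains a translate of $t\mathcal G$.

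*Plug-in.* Use (3), and fix $t<\sqrt2$. Let $A=\{w\ge z\}$, where $w(x)=n^{-1}\sum_i g(\|x-X_i\|)$. Since $P(A)\ge\alpha$, the set contains some $x=2u_l+\xi$ with $l\ge1$ and $\xi\in\mathcal G$.

Let $p$ and $p_0$ be the sample proportions of component $l$ and of the tight cluster. With probability tending to one, $p\le p_0/2$ and $2p+p_0\le1$, whichever $l$ occurs.

The nominal squared distances from $x$ to its own component, to the tight cluster, and to the other components are 2, 7, and 10. Writing $g_j=g(\sqrt{j-e_n})$, we have
$$w(x)\le pg_2+p_0g_7+(1-p-p_0)g_{10}.$$
For every $\xi'\in\mathcal G$ and large $n$, the same calculation gives
$$w(\sqrt2u_0+t\xi')\ge p_0g_2+(1-p_0)g_{10},\qquad w(t\xi')\ge g_7.$$
The average of these two lower bounds exceeds the upper bound on $w(x)$ by
$$(p_0/2-p)(g_2-g_7)+\tfrac12(1-p_0-2p)(g_7-g_{10})\ge0.$$
So $A$ contains $\sqrt2u_0+t\mathcal G$ or $t\mathcal G$. This proves (ii) with $\Gamma=\sqrt2$.

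*OC-SVM.* Use (4), and put $\beta=h^{-2}$, $\beta_0=(1-\theta_0)\log n$, and $t^2=T-3/J$. Note that $\beta_0b^2=\theta_0\log n$. With probability tending to one, every cell has at most $2n/K$ observations and every group has at least $cn$, for a constant $c>0$.

Let $W_j$ be the total weight of group $j$. Call a cell of group $J$ *heavy* if its weight exceeds $4W_J/(\alpha K)$. The heavy cells have probability at most $\alpha/4$, and the other groups have probability $\alpha/2$. Hence $A$ contains a point $x=2u_J+bu_{Jl}+\xi$ such that $\xi\in\mathcal G$ and cell $l$ is not heavy.

*Case 1: $\beta\le\beta_0$.* Let $m_i$ be the nominal squared distance from $X_i$ to $2u_J$, and put $Z=\sum_i a_ie^{-\beta m_i/2}$. Since $m_i=T$ throughout group $J$, cell $l$ contributes at most a fraction $4/(\alpha K)$ of $Z$.

The nominal squared distance from $x$ to $X_i$ is $T+m_i$, reduced by $2b^2$ when $X_i$ belongs to cell $l$. By convexity, $e^{\beta b^2}-1\le K\beta/\beta_0$. Therefore,
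$$w(x)\le Ze^{-\beta(T-e_n)/2}\Big\{1+\frac{4(e^{\beta b^2}-1)}{\alpha K}\Big\}\le Z\exp\Big\{-\frac\beta2\Big(T-e_n-\frac8{\alpha\beta_0}\Big)\Big\}.$$
Every $y\in2u_J+t\mathcal G$ has $w(y)\ge Ze^{-\beta(t^2+e_n)/2}$. For large $n$, this is at least $w(x)$, uniformly in $\beta$.

*Case 2: $\beta>\beta_0$.* Let $a^*=a_{i^*}$ be the largest weight. The nominal squared distance from $x$ is 2 to its own cell and at least $2T$ to all other observations. Hence
$$w(x)\le a^*e^{\beta e_n/2}\{(2n/K)e^{-\beta}+ne^{-\beta T}\}\le5a^*n^{1-\theta_0}e^{-\beta+\beta e_n/2}.\tag{6}$$

Next, $w(X_i)\ge a^*$ for every $i$. This is immediate if $a_i=a^*$. Otherwise, weight can be moved from $i^*$ to $i$ in (1), so optimality gives $w(X_i)\ge w(X_{i^*})\ge a^*$.

Choose the smallest $j$ with $s_j^2\ge\beta_0/\beta$. Then $s_j^2\le\beta_0/\beta+1/J$. We sum $w(X_i)$ over group $j$. An observation in that group contributes its weight times at most
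$$e^{\beta e_n/2}\{1+(2n/K)e^{-\beta s_j^2}+ne^{-\beta s_j^2T}\}\le6e^{\beta e_n/2}.$$
The other groups lie at nominal squared distance at least 8. Because $\beta>\frac12\log n$, they contribute at most $n^2a^*e^{-3\beta}\le\sqrt n\,a^*$ in total. Thus
$$cna^*\le6e^{\beta e_n/2}W_j+\sqrt n\,a^*,$$
and so $W_j\ge(c/12)na^*e^{-\beta e_n/2}$ for large $n$.

Every $y\in2u_j+t\mathcal G$ has $w(y)\ge W_je^{-\beta(t^2+s_j^2T+e_n)/2}$. Combine this with (6) and with $s_j^2T\le(\log n)/\beta+2/J$. Uniformly in $\beta>\beta_0$,
$$\frac2\beta\log\frac{w(y)}{w(x)}\ge2-\frac{(1-2\theta_0)\log n}{\beta}-\frac2J-t^2-o(1)\ge T-\frac2J-t^2-o(1)>0.$$

In both cases, $A$ contains a translate of $t\mathcal G$. Taking $J$ large and $\theta_0$ close to $\min\{\theta,1/2\}$ proves (ii). ∎

*Proof of Remark 2.* Only $\theta>0$ needs proof, and we may assume that the weights are not all zero. Fix $\theta_0\in(0,\theta)$, and put all the probability in (4) on group $J$. Now take
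$$b^2=\frac{\theta_0}{2-\theta_0},\qquad T=1+b^2,\qquad\beta_0=(2-\theta_0)\log n,$$
and fix $t^2<T$. Case 1 and inequality (6) still hold, because they do not use the optimality of the weights and we still have $\beta_0b^2=\theta_0\log n$.

If $\beta>\beta_0$, every $y\in X_{i^*}+t\mathcal G$ has $w(y)\ge a^*e^{-\beta t^2/2}$. By (6),
$$\frac2\beta\log\frac{w(y)}{w(x)}\ge2-\frac{2(1-\theta_0)}{2-\theta_0}-t^2-o(1)=T-t^2-o(1)>0.$$
Letting $\theta_0$ approach $\theta$ completes the proof. ∎
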